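# The Minimax Risk of Sequential Experiments on a Network and the Value of Looking Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a treatment effect when each outcome depends on the hidden covariates of a subject and its neighbors, and the network is revealed as subjects arrive. Earlier theory for this model shows that a biased coin lowers the variance of the difference in means. We determine the minimax mean squared error over all designs and all estimators, including the leading constant. The network is an Erdős–Rényi graph with $d=np(1-p)\ge(\log n)^2$, and the designer may see $L$ subjects ahead, for any $0\le L\le n$. For $L=0$ the risk has order $\sqrt d/n$, whereas the difference in means cannot beat order $d/n$ under any balanced design. The best sequential design is about three times as precise as randomization. Looking ahead has no first-order value when $L\ll nd^{-1/4}$. Beyond this threshold the risk has order $n/L^2$, and it reaches the parametric rate when the whole network is known. One explicit formula covers all regimes, and a biased coin guided by a resolvent of the observed network attains it.

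## 1. Introduction

Subjects in clinical trials and online experiments often have to be treated soon after they arrive. Biased coin designs balance the treatment groups while keeping each assignment random [7, 13, 20]. Atkinson [1] aims the coin directly at the variance of a regression estimator. Bhat, Farias, Moallemi and Sinha [5] optimize the precision of that estimator by dynamic programming. In these works, the relevant covariates of a subject are known on arrival.

This fails for *network-correlated outcomes*, because a subject's outcome also depends on neighbors who have not yet arrived. Basse and Airoldi [4] study this model with the network known in advance. They define an optimal design for the maximum likelihood estimator and evaluate it by simulation. Zhou, Li and Hu [24] introduce the sequential problem. For Erdős–Rényi graphs with fixed $p$, they prove that a pairwise biased coin reduces the variance of the difference in means by a constant factor. They ask what happens in sparse networks, with one-at-a-time assignment, and when subjects may receive unequal weights.

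Behind these questions lies a more basic one. How accurately can the effect be estimated at all, and how much is lost by not knowing the network in advance? We answer this for a designer who sees $L$ subjects ahead. The settings of [24] and [4] correspond to $L=1$ and $L=n$. Let $\sigma_Z^2$ and $\sigma_\varepsilon^2$ be the variances of the covariates and the noise, and put $\rho=\sigma_\varepsilon/(\sigma_Z\sqrt d)$. If allocation probabilities must lie in $[1-b,b]$, we prove that the minimax risk is $(4+o(1))/J^*(L)$, where

$$
J^*(L)=\frac1{\sigma_\varepsilon^2}\inf_{0<\theta<1}\left\{\frac{\Gamma n\rho}{\theta}+\frac{\kappa^2L^2}{n(1-\theta^2)}\right\},\qquad \kappa=(2b-1)\sqrt{2/\pi}. \tag{1.1}
$$

The constant $\Gamma=\Gamma(\kappa)$ is given by a scalar differential equation. For fixed $p$, the difference in means is inconsistent under every balanced design. The best sequential experiment has error of order $n^{-1/4}$, and the best experiment on a known network has error of order $n^{-1/2}$. To our knowledge, even these rates are new.

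The closest probabilistic results concern online vector balancing. Fiedler, Jackson, Lacker and Niles-Weed [8] identify its limit as a control problem with drift budget $\sqrt{2/\pi}$, and Jo and Lee [14] prove universality. The same budget appears here. Our objective, however, is a quadratic form in the inverse of a growing, nearly singular matrix. Recent minimax theories for network experiments [15, 16] treat interference between treatments, which is a different model.

Our proofs follow resolvents of the growing adjacency matrix along characteristics, an idea familiar from matrix Brownian motion [23]. We use the local law of He, Knowles and Marcozzi [10] and a sampling argument in the manner of Rudelson and Vershynin [21]. One difficulty is that a design can concentrate its influence on a few nodes, where normal approximation fails. We show that this does not help by using a Lyapunov function with a box constraint. We also need a bound on almost null vectors, related to the theorem of Backhausz and Szegedy [2] for random regular graphs.

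Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses look-ahead. Section 5 concludes. Proofs and auxiliary lemmas are in Section 6.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, and $A^{(k)}$ for the upper-left $k\times k$ submatrix of $A$. Subvectors are written $v_{1:k}$ or $v_B$, and are padded with zeros when needed. We put $\kappa_0=\sqrt{2/\pi}$ and omit integer parts.

## 2. Model Assumptions

Let $A$ be a symmetric $n\times n$ matrix with $A_{ii}=1$ and independent Bernoulli$(p)$ entries above the diagonal. The parameter $p$ may depend on $n$, and we assume throughout that

$$d=np(1-p)\ge(\log n)^2 .$$

We code the treatments by $x\in\{-1,1\}^n$. As in [24], the outcomes are

$$X=\alpha\mathbf 1+\frac\tau2x+AZ+\varepsilon,\qquad Z\sim\mathcal N(0,\sigma_Z^2I),\quad \varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2I).$$

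The vectors $Z$ and $\varepsilon$ are unobserved, independent, and independent of $(A,x)$. Outcomes are observed after everyone has arrived. We assume that $n$, $p$ and the fixed positive constants $\sigma_Z,\sigma_\varepsilon$ are known.

Fix $b\in(1/2,1]$. A *design with look-ahead $L$* sets $x_j=1$ with a probability in $[1-b,b]$. This probability may depend on $A^{(\min(j+L,n))}$, on $x_{1:j-1}$, and on an independent random seed. Taking $b=1$ removes the restriction on the probabilities. The minimax risk is

$$\mathcal R(L)=\inf_{\text{designs}}\ \inf_{\hat\tau}\ \sup_{\alpha\in\mathbb R,\ |\tau|\le1}\mathbb E(\hat\tau-\tau)^2,$$

where $\hat\tau$ is any function of $(A,x,X)$ and the expectation includes the network.

Let $\Sigma=\sigma_Z^2A^2+\sigma_\varepsilon^2I$. The *information* of an assignment is

$$J=\sup_{0\ne\phi\perp\mathbf 1}\frac{(x^\top\phi)^2}{\phi^\top\Sigma\phi}.$$

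A maximizer $\phi$ gives the generalized least squares (GLS) estimator $2\phi^\top X/\phi^\top x$. Given $(A,x)$, its law is exactly $\mathcal N(\tau,4/J)$ under every design. When computing risks we truncate it to $[-1,1]$, and set it to zero if $J=0$. Its risk is then at most $\mathbb E\min(4/J,4)$.

To describe the procedure, define $H_{ij}=(A_{ij}-p)/\sqrt d$ for $i\neq j$ and $H_{ii}=0$. Put

$$H_j=H^{(j)},\qquad a_j=(H_{i,j+1})_{i\le j},\qquad \zeta_\theta=-\frac{1-p}{\sqrt d}+\mathrm i\theta\rho .$$

Let $y$ be the positive solution on $[0,1)$, analytic at $0$, of

$$r(1-r)\big(\kappa+(1+r)y\big)y'=1+\kappa(3r-1)y+(2r^2-1)y^2, \tag{2.1}$$

and define

$$\Gamma=1+2\kappa\int_0^1r\,y(r)\,dr .$$

Lemma 7 shows that $y$ exists and that $1<\Gamma\le(1+\pi\kappa/2)^2$.

The procedure has parameters $0<t_0<T<1$ and $\theta\in(0,1]$. Its schedule on $(0,T]$ is

$$\dot r=\frac rt\Big(1+\frac{\kappa}{(1+r)y(r)}\Big),\quad r(T)=T,\qquad \mu(t)=\sqrt{r/t},\qquad \eta(t)=\frac{1-r}{\mu}. \tag{2.2}$$

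Thus $\mu$ increases to $\mu(T)=1$. When $L=O(n\sqrt\rho)$, we propose the following steps.

1. Assign the first $t_0n$ subjects by fair coins.
2. For $t_0n\le j<Tn$, compute
$$u_j=H_j\big(H_j^2+\eta(j/n)^2I\big)^{-1}x_{1:j},$$
and clip its entries to $[-d^{1/4},d^{1/4}]$ to get $\hat u_j$. Set $x_{j+1}=-\operatorname{sgn}(a_j^\top\hat u_j)$ with probability $b$, and give the other treatment otherwise.
3. Assign subjects $Tn<j\le n-L$ by fair coins.
4. The whole network is now visible. Put $f=x_{1:Tn}$ and $\phi=\operatorname{Im}(H-\zeta_\theta)^{-1}f$. For each $j>n-L$, set $x_j=\operatorname{sgn}\phi_j$ with probability $b$.

Ties are settled by fair coins. When $L/(n\sqrt\rho)\to\infty$, we use fair coins for all $j\le n-L$ and take $f$ in step 4 to be an independent standard Gaussian vector.

**Remark 1 (Relation to earlier rules).** When $\eta$ is large, $u_j$ is nearly proportional to $H_jx_{1:j}$. Step 2 is then a one-at-a-time form of the imbalance rule in [24]. As the experiment proceeds, $\eta$ decreases and the rule targets directions in which the network is nearly singular. Step 4 with Gaussian $f$ is a form of Gaussian rounding [18]. For $L=0$, step 4 is empty and the design does not use $\sigma_Z$ or $\sigma_\varepsilon$.

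## 3. Theoretical Properties of the Proposed Design

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We begin with two benchmarks.

**Theorem 1.**

(a) *There is a universal $c>0$ such that, w.o.p., the difference in means has conditional variance at least $c\sigma_Z^2d/n$ for every assignment with equal group sizes.*

(b) *Under independent fair coins, $J=(1+o(1))n\rho/\sigma_\varepsilon^2$ w.o.p. The minimax risk under this design is $(4+o(1))\sigma_Z\sigma_\varepsilon\sqrt d/n$.*

The next theorem limits what any design and estimator can achieve.

**Theorem 2.** *For every sequence $0\le L\le n$, uniformly over designs with look-ahead $L$,*

$$\mathbb EJ\le(1+o(1))J^*(L).$$

*Consequently $\mathcal R(L)\ge(4-o(1))/J^*(L)$.*

The proposed design attains this bound.

**Theorem 3.** *Suppose that $L/(n\sqrt\rho)$ converges in $[0,\infty]$, and let $\delta>0$. There are constants $t_0,T,\theta$ for which the proposed design and the GLS estimator have risk at most $(4+\delta+o(1))/J^*(L)$. Hence, uniformly in $0\le L\le n$,*

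$$\mathcal R(L)=\frac{4+o(1)}{J^*(L)} .$$

**Remark 2.** Optimal weights alone improve on the difference in means by a factor of order $\sqrt d$. Sequential adaptation gives a further factor of exactly $\Gamma$, at every density considered here. For $b=1$, numerical integration of (2.1) gives $\Gamma\approx3.0$. The proofs do not use this numerical value.

## 4. Discussion on the Value of Look-Ahead

The two terms in (1.1) are comparable when $L$ has order $nd^{-1/4}$. Away from this window, the results simplify as follows.

| Design | Asymptotic minimax risk | Order for fixed $p$ |
|---|---|---|
| Fair coins | $4\sigma_Z\sigma_\varepsilon\sqrt d/n$ | $n^{-1/2}$ |
| Optimal, $L\ll nd^{-1/4}$ | $4\sigma_Z\sigma_\varepsilon\sqrt d/(\Gamma n)$ | $n^{-1/2}$ |
| Optimal, $L\gg nd^{-1/4}$ | $4\sigma_\varepsilon^2n/(\kappa^2L^2)$ | $n/L^2$ |
| Optimal, $L=n$, $b=1$ | $2\pi\sigma_\varepsilon^2/n$ | $n^{-1}$ |

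In particular, $\mathcal R(L)/\mathcal R(0)\to1$ if and only if $L=o(nd^{-1/4})$. In a dense network, a waiting room of $o(n^{3/4})$ subjects is useless to first order. With the whole network known, the risk is only $\pi/2$ times that of an experiment with no hidden covariates.

The reason is spectral. The treatment effect is visible mainly along eigenvectors of $H$ with eigenvalues of order $\rho$, and these span about $n\rho$ dimensions. A designer who knows $H$ can place a constant fraction of the squared norm of $x$ in this subspace. When $R$ subjects are still unseen, the relevant eigenvectors are blurred over a spectral window of width $R/n$. Early assignments can therefore raise the spectral density of $x$ near zero only by a bounded factor. The last $L$ assignments can align with a single almost null vector, and they contribute information of order $L^2/n$.

## 5. Conclusion

We have found the exact first-order precision of experiments with network-correlated outcomes on Erdős–Rényi graphs, for every amount of advance knowledge of the network. Sequential revelation changes the rate of estimation, and the transition between the two rates occurs at look-ahead $nd^{-1/4}$.

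The optimality is model based, since the estimator uses the covariance structure and the known variance components. We have not treated unknown variances, bounded average degree, heterogeneous networks or interference. In heterogeneous networks the spectrum near zero can behave differently, so the rates themselves may change.

## 6. Appendix: Proofs

We scale the outcomes so that $\sigma_\varepsilon=1$ in all calculations of $J$. The symbol $\epsilon_d$ denotes a quantity that is $O(d^{-c})$ for some $c>0$. It may change from line to line and absorbs powers of $\log d$. The variables whose expectations we estimate are bounded by powers of $n$, so we may assume w.o.p. events inside expectations.

Let $\mathcal F_j$ be generated by $A^{(j)}$, the seed, and the independent uniform variables used for the first $j$ coins. Write $\mathbb E_j$ for the conditional expectation given $\mathcal F_j$. The assignment $x_j$ is $\mathcal F_{\min(j+L,n)}$-measurable. The vector $a=a_j$ is independent of $\mathcal F_j$. Its entries are independent and centered, have variance $1/n$, and are bounded by $d^{-1/2}$. For a scalar $V$ and $\mathcal F_j$-measurable vectors $v,w$, Bessel's inequality and direct expansion give

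$$\|\mathbb E_j[Va]\|^2\le\frac{\mathbb E_j|V|^2}{n},\qquad \mathbb E_j|a^\top v|^2|a^\top w|^2\le\frac{3\|v\|^2\|w\|^2}{n^2}+\frac{\sum_i|v_iw_i|^2}{nd}. \tag{6.1}$$

For $m$ in the upper half-plane, define

$$z_j=z_j(m)=-\frac1m-\frac jn m,\qquad \eta_j=\operatorname{Im}z_j,\qquad G_j=(H_j-z_j)^{-1}.$$

We call $m$ *admissible on* $[k,l]$ if $k\ge cn$, $c\le\operatorname{Im}m\le|m|\le C$ and $\eta_l\ge cd^{-1/2}$, for fixed constants $c,C>0$. Since $\eta_j=\eta_l+(l-j)\operatorname{Im}m/n$, we then have

$$\sum_{j=k}^l\frac1{n\eta_j}\le C\log d,\qquad \sum_{j=k}^l\frac1{n\eta_j^2}\le\frac C{\eta_l},\qquad \frac1{n\eta_j}\le\frac1{d\eta_j}\le\epsilon_d. \tag{6.2}$$

For a vector $f$ we write

$$v_j=G_jf_{1:j},\qquad Q_j=f_{1:j}^\top v_j,\qquad \omega_j=n\,\mathbb E_j[f_{j+1}a_j].$$

If $f$ is real, then $\operatorname{Im}Q_j=\eta_j\|v_j\|^2$. This is the Ward identity.

Finally, put $\tilde H=H+(1-p)d^{-1/2}I$ and

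$$\|\phi\|_*^2=\|\phi\|^2+\rho^{-2}\|\tilde H\phi\|^2,\qquad M_\theta=(\theta^2I+\rho^{-2}\tilde H^2)^{-1}=\frac\rho\theta\operatorname{Im}(H-\zeta_\theta)^{-1}.$$

The solution of $z_n(m)=\zeta_\theta$ is $m=\mathrm i+O(\rho)$. For $\phi\perp\mathbf 1$ we have $A\phi=\sqrt d\,\tilde H\phi$. Therefore

$$J=\sup_{0\ne\phi\perp\mathbf 1}\frac{(x^\top\phi)^2}{\|\phi\|_*^2}\le\sup_{\|\phi\|_*\le1}(x^\top\phi)^2=x^\top M_1x. \tag{6.3}$$

### 6.1. Proof of Theorem 1

A sign vector has $\|x\|_1=\sqrt n\|x\|$, and $\kappa_0<1$. By Lemma 5, w.o.p. all sign vectors satisfy $\|Hx\|\ge c\sqrt n$. If $x\perp\mathbf 1$, the difference in means has variance at least $4\sigma_Z^2d\|\tilde Hx\|^2/n^2$. This proves (a).

For (b), write $J=x^\top M^\perp x$, where

$$M^\perp=M_1-\frac{M_1\mathbf 1\mathbf 1^\top M_1}{\mathbf 1^\top M_1\mathbf 1}.$$

We have $0\preceq M^\perp\preceq M_1\preceq I$ and $\operatorname{tr}(M_1-M^\perp)\le1$. Lemma 1 gives $(M_1)_{jj}=(1+o(1))\rho$ uniformly, w.o.p. Hence $\mathbb E[J\mid A]=(1+o(1))n\rho$.

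The function $x\mapsto\sqrt J$ is convex and 1-Lipschitz. By Talagrand's inequality [22], it deviates from $\mathbb E[J\mid A]^{1/2}$ by more than $s$ with probability at most $Ce^{-cs^2}$. Since $n\rho\ge c\sqrt n$, this proves the statement about $J$ and the upper bound on the risk.

For the lower bound, give $\tau$ the prior density $\cos^2(\pi\tau/2)$ on $[-1,1]$, and give $\alpha$ an independent $\mathcal N(0,s^2)$ prior. The law of $(A,x)$ does not involve the parameters. After integrating out $\alpha$, the Fisher information for $\tau$ is $\mathbb E\,x^\top(\Sigma+s^2\mathbf 1\mathbf 1^\top)^{-1}x/4$. This tends to $\mathbb EJ/4$ as $s\to\infty$. The van Trees inequality [9] now gives, for every design and estimator,

$$\sup_{\alpha,\,|\tau|\le1}\mathbb E(\hat\tau-\tau)^2\ge\frac1{\mathbb EJ/4+\pi^2}. \tag{6.4}$$

This completes the proof. ∎

### 6.2. Proof of Theorem 2

By (6.3) and (6.4), it suffices to bound $\mathbb E\,x^\top M_1x$ for an arbitrary sequence of designs. We pass to a subsequence on which $L/(n\sqrt\rho)$ converges in $[0,\infty]$.

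Fix $T\in(1/2,1)$ and write $x=x^{(1)}+x^{(2)}+x^{(3)}$. The three parts are supported on the indices $j$ for which $n-j-L$ lies in $[(1-T)n,\infty)$, $[n\rho,(1-T)n)$ and $(-\infty,n\rho)$, respectively.

The law of $H_k$ is invariant under relabeling. When applying Lemma 4 to a function of $H_k$, we may therefore treat a fixed subset of $\{1,\dots,k\}$ as uniformly random.

**1. The last subjects.** If $\|\phi\|_*\le1$, then $\|H\phi\|\le C\rho$. Either $\|\phi\|\le\sqrt\rho$, or Lemma 5 applies to $\phi$. In both cases $\|\phi\|_1\le\sqrt n(\kappa_0\|\phi\|+o(1))$. Since $\operatorname{tr}M_1\le Cn\rho$, Lemma 4(a) gives, for every fixed set $B$,

$$\Big\|\sup_{\|\phi\|_*\le1}\Big(\|\phi_B\|_1-\frac{\kappa_0|B|}{\sqrt n}\|\phi\|\Big)\Big\|_{L^2}\le C\sqrt{\rho|B|}+o\Big(\frac{|B|}{\sqrt n}\Big). \tag{6.5}$$

Let $B$ be the support of $x^{(3)}$, so that $|B|\le L+n\rho+1$. Let $\bar x_j$ be the mean of $x_j$ given $A$, the seed and the earlier coins. Then $|\bar x_j|\le2b-1$. Given $A$, the variables $x_j-\bar x_j$ are martingale differences, so

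$$\mathbb E\,(x-\bar x)_B^\top M_1(x-\bar x)_B\le C\rho|B| .$$

Together with (6.5), this shows that for all $\|\phi\|_*\le1$,

$$\phi^\top x^{(3)}\le\frac{\kappa L}{\sqrt n}\|\phi\|+\mathcal E,\qquad \mathbb E\,\mathcal E^2=o(n\rho+L^2/n), \tag{6.6}$$

where $\mathcal E$ does not depend on $\phi$.

**2. The middle subjects.** Divide the support of $x^{(2)}$ into blocks on which $R\le n-j-L<2R$, where $R=2^in\rho\le(1-T)n$. Let $f$ be the restriction of $x$ to one block. It is $\mathcal F_k$-measurable for $k=n-R$.

Take $m$ with $z_n(m)=\zeta_1$. Then $\|\operatorname{Im}G_k\|\le Cn/R$ and, w.o.p., $\operatorname{tr}\operatorname{Im}G_k\le Cn$. Lemma 4(a) gives $\mathbb E\operatorname{Im}Q_k\le CR$. Lemma 2(b) then gives $\mathbb Ef^\top M_1f\le C\rho R$. Summing the square roots over blocks yields

$$\mathbb E\,x^{(2)\top}M_1x^{(2)}\le C(1-T)n\rho, \tag{6.7}$$

with $C$ independent of $T$.

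**3. Reduction to the early subjects.** Fix $\theta\in(0,1)$. We have $\|\phi\|_*^2=\phi^\top M_\theta^{-1}\phi+(1-\theta^2)\|\phi\|^2$. For $\|\phi\|_*\le1$, the Cauchy–Schwarz inequality gives

$$\Big(\phi^\top x^{(1)}+\frac{\kappa L}{\sqrt n}\|\phi\|\Big)^2\le x^{(1)\top}M_\theta x^{(1)}+\frac{\kappa^2L^2}{n(1-\theta^2)}. \tag{6.8}$$

The vector $x^{(1)}$ is $\mathcal F_{Tn}$-measurable. By Lemma 2(b),

$$\mathbb E\,x^{(1)\top}M_\theta x^{(1)}=\frac{n\rho}\theta(\mathbb Eq+o(1)),\qquad q=\frac1n\operatorname{Im}x^{(1)\top}\big(H_{Tn}-\mathrm i(1-T)\big)^{-1}x^{(1)}.$$

Always $q\le1/(1-T)$, so this term is negligible if $L/(n\sqrt\rho)\to\infty$. Otherwise $L=o(n)$, and we shall prove

$$\limsup\mathbb Eq\le\Gamma . \tag{6.9}$$

The theorem follows from (6.6)–(6.9) by optimizing $\theta$ and letting $T\to1$.

**4. A constrained Lyapunov function.** Fix $t_0\in(0,T)$ and a large integer $N$. Put

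$$\beta=\frac{T-t_0}N,\qquad t_i=t_0+i\beta,\qquad K_i=d^{(i+1)/(4N+4)}\qquad(0\le i\le N).$$

Set to zero the last $L$ entries of $x$ up to each index $t_in$. This changes $q$ by $o(1)$ and makes $x_{1:t_in}$ measurable with respect to $\mathcal F_{t_in}$. With the schedule (2.2), define

$$\Phi_i=\frac{\eta(t_i)}n\min\big\{\|u\|^2+\|w\|^2:\ H_{t_in}u+\eta(t_i)w=x_{1:t_in},\ \|u\|_\infty\le K_i\big\}.$$

Without the box constraint, the minimum would be $x^\top(H^2+\eta^2I)^{-1}x$ for the corresponding submatrix and subvector. Thus $q\le\Phi_N$. Taking $u=0$ shows that $\Phi_i\le t_i/\eta(t_i)$.

Put $\gamma=-\dot\eta-\mu$. By (2.2), $\gamma=\kappa/(2t\mu y)$. We claim that

$$\mathbb E\Phi_{i+1}\le\mathbb E\Phi_i+\beta\Big(\mu(1+\kappa ry)+\frac\gamma\eta\mathbb E\Phi_i\Big)+C\beta^{3/2}+o(1), \tag{6.10}$$

where the coefficients are evaluated at $t_i$ and $C$ does not depend on $N$.

Let $g$ be the function in Lemma 7. By (6.19), $\mu t\,g(r)$ solves $\dot\Phi=\mu(1+\kappa ry)+\gamma\Phi/\eta$. The difference of two solutions, divided by $\mu$, has logarithmic derivative

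$$\frac{\kappa r}{t(1-r^2)y}\le\frac{\dot r}{1-r}.$$

Letting $n\to\infty$ and then $N\to\infty$ in (6.10), we obtain $\limsup\mathbb Eq\le Tg(T)+t_0/(1-T)^2$. Since $Tg(T)\le\Gamma$, letting $t_0\to0$ proves (6.9).

**5. Adding a batch of nodes.** It remains to prove (6.10). Write $k=t_in$, $l=t_{i+1}n$ and $B=\{k+1,\dots,l\}$. Let $(u,w)$ attain $\Phi_i$, and put $v=u+\mathrm iw$ and $U=\|u\|^2/n$. Then

$$(H_k-\mathrm i\eta)v=f,\qquad f=x_{1:k}+\mathrm ih,\qquad h=H_kw-\eta u.$$

The first-order conditions give $h_j=0$ unless $|u_j|=K_i$. So $h$ has $o(n)$ nonzero entries. By Lemma 1(a) and the linear constraint, $\|v\|_\infty\le C\sqrt d\,K_i$ w.o.p.

Take $m=\mathrm i\mu$. Then $v_k=v$ and $z_l=\mathrm i\eta'$, where $\eta'=\eta-\beta\mu$. Write $v_l=u'+\mathrm iw'$, so that

$$H_lu'+\eta'w'=x_{1:k},\qquad H_lw'-\eta'u'=h .$$

Apply Lemma 2(b) to $x_{1:k}$ and to $h$. Also sum Lemma 3 over $j$, with center $v^0=v$ and the distance $D_K$ defined there. These give

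$$\eta'\mathbb E\|v_l\|^2=n\mathbb E\Phi_i+o(n),\qquad \mathbb E\,D_{K_{i+1}/2}(v_l-v)^2=o(n). \tag{6.11}$$

For $k\le j\le l$, we have $v_j-v=G_j[(z_j-z_k)v-(H_jv)_{k+1:j}]$. Hence $\mathbb E\|v_j-v\|^2\le C\beta n$.

By (6.18), the last coordinate of $v_l$ is $-(m+\epsilon_d)a_{l-1}^\top\tilde v$. Here $\tilde v$ is $\mathcal F_{l-1}$-measurable and $\mathbb E\|\tilde v-v\|^2\le C\beta n$. It follows that

$$\mathbb E\big|w'_j+\mu(H_lu)_j\big|\le C\sqrt\beta+o(1)$$

for $j=l$. Exchangeability given $\mathcal F_k$ extends this to all $j\in B$.

The variable $(H_lu)_j$ is determined by $A$, the seed and the coins before $j$. Since $|\bar x_j|\le2b-1$ and $\|u\|_\infty\le d^{1/4}$, Lemma 6 gives $|\mathbb E\,x_j(H_lu)_j|\le\kappa\mathbb E\sqrt U+o(1)$. Therefore

$$\mathbb E\,x_B^\top w'\le n\big(\beta\kappa\mu\,\mathbb E\sqrt U+C\beta^{3/2}+o(1)\big). \tag{6.12}$$

**6. Adding their treatments.** Let $\varphi=\operatorname{Re}G_lx_B$. Obtain $\hat\varphi$ by setting to zero the entries with $h_j\ne0$ or $|\varphi_j|>K_i$. Only $o(n)$ entries are affected, so Lemma 4(b) gives $\mathbb E\|\varphi-\hat\varphi\|^2\le C\beta^2n+o(n)$. Put

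$$u^+=u'+\hat\varphi,\qquad w^+=w'+(x_B-H_l\hat\varphi)/\eta' .$$

Then $H_lu^++\eta'w^+=x_{1:l}$. Expanding the squares and using $h^\top\hat\varphi=0$, we get

$$\eta'(\|u^+\|^2+\|w^+\|^2)=\eta'\|v_l\|^2+2x_B^\top w'+\Big[\eta'\|\hat\varphi\|^2+\frac{\|x_B-H_l\hat\varphi\|^2}{\eta'}\Big].$$

As a function of $\hat\varphi$, the bracket is a quadratic with minimum $\operatorname{Im}x_B^\top G_lx_B$, attained at $\varphi$. Its Hessian is bounded w.o.p. Use Lemma 1 for the diagonal of $\operatorname{Im}G_l$ and Lemma 4(c) for the off-diagonal part. The bracket then has expectation at most $n(\beta\mu+C\beta^{3/2}+o(1))$.

Next replace $\eta'$ by $\eta(t_{i+1})=\eta'-\gamma\beta+O(\beta^2)$, and rescale $w^+$ to preserve the linear constraint. The cost changes by $-\gamma\beta(\|u^+\|^2-\|w^+\|^2)+O(\beta^2n)$. The pair $(u^+,w^+)$ is within $C\sqrt{\beta n}$ of $(u,w)$ in $L^2$. So the expected change is

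$$-\gamma\beta n\,\mathbb E(2U-\Phi_i/\eta)+O(\beta^{3/2}n).$$

Finally, clip $u^+$ at $K_{i+1}$ and adjust $w^+$ accordingly. Since $\|u+\hat\varphi\|_\infty\le2K_i\le K_{i+1}/2$, (6.11) shows that this costs $o(n)$ in expectation. The resulting pair is feasible for $\Phi_{i+1}$. Collecting terms gives

$$\mathbb E\Phi_{i+1}\le\mathbb E\Big[\Phi_i+\beta\Big(\mu+2\kappa\mu\sqrt U-2\gamma U+\frac\gamma\eta\Phi_i\Big)\Big]+C\beta^{3/2}+o(1).$$

Now $2\kappa\mu\sqrt U-2\gamma U\le\kappa^2\mu^2/(2\gamma)=\kappa\mu ry$. This proves (6.10). ∎

### 6.3. Proof of Theorem 3

Let $\ell=\lim L/(n\sqrt\rho)$. Steps 1–5 treat $\ell<\infty$. In steps 1–3 we take $f=x$ and $t=j/n\in[t_0,T]$. Thus $u_j=\operatorname{Re}v_j(m')$, where $m'=\mathrm i\mu(t)$. Lemmas 1 and 5 give, w.o.p.,

$$c_T\,t\mu^2\le\|u_j\|/\sqrt n\le C_T\,t\mu^2, \tag{6.13}$$

with constants independent of $t_0$.

**1. The effect of the coin.** Choose $1<\mu_*<T^{-1/2}$. Let $\mathcal D$ be the closed disc with diameter $[\mathrm i\mu(t_0)/2,\mathrm i\mu_*]$. On $\mathcal D$, $\eta_j$ is bounded below and $v_j(m)$ is holomorphic. For $m\in\partial\mathcal D$, $z=z_j(m)$ and $z'=z_j(m')$, the resolvent identity gives

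$$G_j(m)u_j=\frac{v_j(m)-v_j(m')}{2(z-z')}+\frac{v_j(m)-\overline{v_j(m')}}{2(z-\bar z')}. \tag{6.14}$$

Both denominators are bounded away from zero. For the first, note that $z-z'=(m-m')(1/(mm')-t)$.

For a large constant $C_1$, put

$$K_j=d^{1/8}(1+C_1/n)^j,\qquad \psi_j=\frac1n\sup_{m\in\mathcal D}\mathbb E\,D_{K_j}(v_j(m))^2 .$$

By the Poisson formula and convexity, it suffices to take the supremum over $\partial\mathcal D$. Given $A$, the entries of $v_{t_0n}$ are sub-Gaussian with bounded parameters. Hence $\psi_{t_0n}=o(1)$.

We have $\|u_j-\hat u_j\|\le D_{K_j}(v_j(m'))$. If this is at most $\|u_j\|/2$, apply Lemma 6 to $\hat u_j$. Otherwise use $\|\omega_j\|\le\sqrt n$. In either case, w.o.p.,

$$\Big\|\omega_j+\kappa\sqrt n\frac{u_j}{\|u_j\|}\Big\|+\sqrt n\,|\mathbb E_jx_{j+1}|\le CD_{K_j}(v_j(m'))+o(\sqrt n). \tag{6.15}$$

The distances satisfy $D_{K+K'}(v+v')\le D_K(v)+D_{K'}(v')$. For $C_1$ large enough, (6.13)–(6.15) therefore give

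$$\mathbb E\,D_{C_1K_j}(mG_j\omega_j)^2\le n(C\psi_j+o(1))\qquad(m\in\partial\mathcal D).$$

Combine this with Lemma 3 for $v^0=0$, using $K_{j+1}=K_j+C_1K_j/n$. We obtain

$$\sqrt{\psi_{j+1}}\le\sqrt{(1+C/n)\psi_j+o(1/n)}+\frac Cn\sqrt{\psi_j+o(1)} .$$

Thus $\psi_{j+1}\le(1+C/n)\psi_j+o(1/n)$, and so $\max_j\psi_j=o(1)$. In particular, the left side of (6.15) is $o(\sqrt n)$ in $L^2$, uniformly in $j$.

**2. The limit of the quadratic form.** For $0<\nu<1/T$, define

$$F_n(t,\nu)=\frac{\operatorname{Im}Q_{tn}(\mathrm i\sqrt\nu)}{n\sqrt\nu},\qquad u(t,\nu)=\operatorname{Re}v_{tn}(\mathrm i\sqrt\nu),\qquad \nu_t=\mu(t)^2 .$$

Lemma 2(a) and step 1 give, uniformly in $t$,

$$F_n(t,\nu)=F_n(t_0,\nu)+\int_{t_0}^t\Big(1+2\kappa\frac{u(s,\nu_s)^\top u(s,\nu)}{\sqrt n\,\|u(s,\nu_s)\|}\Big)ds+o_{\mathbb P}(1). \tag{6.16}$$

Let $\pi_t$ be the spectral measure of $H_{tn}/\sqrt t$ in the unit vector $x_{1:tn}/\sqrt{tn}$. With $r=t\nu$,

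$$F_n(t,\nu)=t\int\frac{1-r}{(1-r)^2+r\lambda^2}\,\pi_t(d\lambda).$$

These measures have uniformly bounded support w.o.p. The values of $F_n$ at rational $\nu$ determine the law of $\lambda^2$, and the integrand in (6.16) is a continuous function of that law.

From any subsequence, choose a further one along which the errors in (6.16) vanish almost surely for all rational $\nu$. By the Arzelà–Ascoli theorem, almost every outcome has subsequential limits. Each limit is a continuous path of laws of $\lambda^2$, and its transform $F$ satisfies (6.16) without error. The derivative $\partial_tF$ is continuous, as are all its derivatives in $\nu$.

Put $P=\partial_\nu F$. Direct differentiation shows that the limit of $\|u(t,\nu)\|/\sqrt n$ is $\nu Y$, where

$$Y^2=t^2\int\frac{\lambda^2\,\pi_t(d\lambda)}{((1-r)^2+r\lambda^2)^2}=\frac{tF-(1-r)P}{1-r^2}.$$

By the Cauchy–Schwarz inequality, $\partial_tF\le1+2\kappa\nu Y$, with equality at $\nu=\nu_t$. So the $\nu$-derivatives of the two sides also agree at $\nu_t$. Along the curve $\nu=\nu_t$, this yields

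$$\dot F=1+2\kappa\nu Y+\dot\nu P,\qquad \dot P=\frac{2\kappa}{1-r^2}\Big(Y+\frac{rP}Y\Big)+\Big(\dot\nu-\frac{\kappa\nu}{(1+r)Y}\Big)\partial_\nu^2F. \tag{6.17}$$

By (6.19), the function $F^*(t,\nu)=tg(t\nu)$ satisfies $\partial_tF^*=1+2\kappa\nu Y^*$ everywhere, with $Y^*=ty(r)$. It therefore satisfies (6.17). Its last term vanishes, because (2.2) says that $\dot\nu=\kappa\nu/((1+r)Y^*)$.

Write $\Delta F=F-F^*$, and similarly for $P$ and $Y$. Along the curve, with constants independent of $t_0$,

$$Y\asymp Y^*\asymp t,\qquad |F|\le Ct,\qquad |P|+|P^*|\le Ct^2,\qquad |\partial_\nu^2F|\le Ct^3,\qquad \dot\nu\asymp\nu/t .$$

Moreover, $r\le t$ and

$$\Delta Y=\frac{t\,\Delta F-(1-r)\Delta P}{(1-r^2)(Y+Y^*)}.$$

Let $e=|\Delta F|+|\Delta P|$, and subtract the two copies of (6.17). The derivative of $\Delta F$ is $O(\dot\nu e)$. In the derivative of $\Delta P$, the term $2\kappa\Delta Y/(1-r^2)$ is a negative multiple of $\Delta P$ plus $O(e)$. All other terms are $O(e)$. Hence $\dot e\le C_T(1+\dot\nu)e$ almost everywhere.

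Since $e(t_0)\le C_Tt_0$ and $\nu\le1$, we get $e(T)\le C_Tt_0$. Thus $q=F_n(T,1)$ satisfies

$$|q-Tg(T)|\le C_Tt_0+o_{\mathbb P}(1).$$

**3. The intercept.** Let $R_j(m)=\mathbf 1^\top v_j(m)$. Apply Lemma 2(a) to $x+\mathbf 1$ and $x-\mathbf 1$ and subtract. This gives

$$R_j=R_{t_0n}+m\sum_{i=t_0n}^{j-1}\Big(x_{i+1}-\frac1n\mathbf 1^\top G_i\omega_i\Big)+o_{L^1}(n).$$

The initial term is $O(\sqrt n)$ in $L^2$. By step 1, the partial sums of $x_{i+1}$ are $o_{L^1}(n)$. Using (6.14) and (6.15), we obtain

$$\sup_{\mathcal D}\mathbb E|R_j|\le o(n)+\frac Cn\sum_{i<j}\sup_{\mathcal D}\mathbb E|R_i| .$$

Gronwall's inequality gives $\sup_{\mathcal D}\mathbb E|R_{Tn}|=o(n)$.

**4. The final block.** Now let $f=x_{1:Tn}$ and $l\in\{n-1,n\}$. Lemma 2(b) gives

$$f^\top(H_l-z)^{-1}f=Q_{Tn}(\mathrm i)+o_{L^1}(n)$$

uniformly for $|z-\zeta_\theta|\le\theta\rho/2$. By Cauchy's formula, the derivative at $\zeta_\theta$ is $o_{L^1}(n/\rho)$.

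For $v=(H_l-\zeta_\theta)^{-1}f$, the real part of this derivative is $\|\operatorname{Re}v\|^2-\|\operatorname{Im}v\|^2$. The Ward identity gives the sum of these two terms. Hence each equals $n\varsigma^2+o_{L^1}(n/\rho)$, where $\varsigma^2=q/(2\theta\rho)$. For $l=n$ we have $\phi=\operatorname{Im}v$ and $\tilde H\phi=\theta\rho\operatorname{Re}v$. Therefore

$$f^\top\phi=nq+o_{L^1}(n),\qquad \|\phi\|_*^2=(1+\theta^2)n\varsigma^2+o_{L^1}(n/\rho).$$

Take $m$ with $z_n(m)=\zeta_\theta$. Apply Lemma 3 for $Tn\le j<n-1$, with $v^0=0$ and $K=d^{5/8}$. Its hypothesis holds because $s_j\le C\sqrt d$. Lemma 2(b) and (6.2) give $\sum_j\mathbb Es_j^2\le Cn\log d$. With step 1, we conclude that $\mathbb ED_K(v_{n-1})^2=o(n/\rho)$.

By (6.18), $\phi_n=-a_{n-1}^\top\operatorname{Re}\tilde v+o_{L^1}(\rho^{-1/2})$, where $\tilde v=(H_{n-1}-\zeta_\theta)^{-1}f$. Clip $\operatorname{Re}\tilde v$ at $K$ and apply Lemma 6. Since $K/\sqrt d=o(\rho^{-1/2})$, we get

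$$\mathbb E|\phi_n|=\kappa_0\mathbb E\varsigma+o(\rho^{-1/2}).$$

Let $B$ be the set of the last $L$ subjects. By exchangeability, $\|\phi_B\|_1-\kappa_0L\varsigma$ has mean $o(n)$. By (6.5), its positive part is $o_{L^1}(n)$. Hence it is itself $o_{L^1}(n)$.

Given $A$ and $f$, the assignments after $Tn$ are independent. Their fluctuation contributes $O_{\mathbb P}(\|\phi\|)=o_{\mathbb P}(n)$ to $x^\top\phi$. Thus

$$x^\top\phi=nq+\kappa L\varsigma+o_{\mathbb P}(n).$$

**5. The risk.** Put $\phi'=\operatorname{Im}(H-\zeta_\theta)^{-1}\mathbf 1$. Apply Lemma 2(b) to $\mathbf 1$ and to $f\pm\mathbf 1$, and use step 3. This gives

$$\mathbf 1^\top\phi'\ge(1-T)n-o_{\mathbb P}(n),\qquad \|\phi'\|_*^2=O_{\mathbb P}(n/\rho),\qquad \mathbf 1^\top\phi=o_{\mathbb P}(n).$$

The proof of Theorem 2 shows that $x^\top M_1x=O_{\mathbb P}(n\rho)$, so $x^\top\phi'=O_{\mathbb P}(n)$. Subtracting an $o_{\mathbb P}(1)$ multiple of $\phi'$ therefore makes $\phi$ orthogonal to $\mathbf 1$, without changing the leading terms of $x^\top\phi$ or $\|\phi\|_*$. By (6.3),

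$$\frac J{n\rho}\ge\frac{(\sqrt{2\theta q}+\kappa\ell)^2}{1+\theta^2}-o_{\mathbb P}(1).$$

If $\ell=0$, take $\theta=1$. Otherwise let $\theta\in(0,1)$ solve $\sqrt\Gamma(1-\theta^2)=\kappa\ell\,\theta\sqrt{2\theta}$. For this value,

$$\frac{(\sqrt{2\theta\Gamma}+\kappa\ell)^2}{1+\theta^2}=\frac\Gamma\theta+\frac{\kappa^2\ell^2}{1-\theta^2}.$$

Take $T$ close to $1$, and then $t_0$ small. By step 2, $J\ge4J^*(L)/(4+\delta)$ with probability tending to one.

To pass to expectations, condition on $A$ and on all assignments except the fair coins with $Tn<j\le n-L$. The conditional mean of $J$ is at least the sum of $M^\perp_{jj}$ over these indices. The concentration argument in Section 6.1 gives $J\ge(1-T)n\rho/2$ w.o.p. Thus $J^*(L)/J$ is bounded w.o.p., and

$$\mathbb E\min(4/J,4)\le\frac{4+\delta+o(1)}{J^*(L)} .$$

**6. Long look-ahead.** Suppose $\ell=\infty$, and let $G=(H-\zeta_\theta)^{-1}$. By Lemma 1, the Ward identity and Cauchy's formula, w.o.p. every diagonal entry of $(\operatorname{Im}G)^2$ and $(\operatorname{Re}G)^2$ equals $(1+o(1))/(2\theta\rho)$.

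Let $B$ again be the last $L$ subjects. As functions of the Gaussian vector $f$, the norms $\|\phi_B\|_1$ and $\|\phi\|_*$ have Lipschitz constants $C\sqrt L/\rho$ and $C/\rho$. Since $L\rho\ge cn^{1/4}$, Gaussian concentration gives, w.o.p.,

$$\|\phi_B\|_1=(1+o(1))\frac{\kappa_0L}{\sqrt{2\theta\rho}},\qquad \|\phi\|_*^2=(1+o(1))\frac{(1+\theta^2)n}{2\theta\rho}.$$

Project $f$ onto the orthogonal complement of $(\operatorname{Im}G)\mathbf 1$. This moves $f$ by at most $\log n$ w.o.p. and produces a vector $\phi^\perp\perp\mathbf 1$. By the same Lipschitz bounds, $\phi-\phi^\perp$ is negligible in both norms.

Given $A$ and $f$, Hoeffding's inequality shows that, w.o.p.,

$$x^\top\phi^\perp=(2b-1+o(1))\|\phi_B\|_1+O(\|\phi^\perp\|\log n).$$

The last term is negligible because $L/\sqrt n\ge cn^{1/4}$. Hence $J\ge(1-o(1))\kappa^2L^2/(n(1+\theta^2))$ w.o.p., and we take $\theta$ small.

Every sequence $L$ has a subsequence on which $L/(n\sqrt\rho)$ converges in $[0,\infty]$. Together with Theorem 2, this proves the uniform formula for $\mathcal R(L)$. ∎

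### 6.4. Auxiliary Lemmas

**Lemma 1 (Known spectral estimates).** *Fix $c>0$. W.o.p. the following hold for all $cn\le k\le n$.*

(a) *$\|H_k\|\le C_0\sqrt{k/n}$ for a universal $C_0$, and $\max_i\sum_j|H_{ij}|\le3\sqrt d$.*

(b) *If $\operatorname{Im}z\ge cd^{-1/2}$ and $m$ is the root of $z_k(m)=z$ in the upper half-plane, then*
$$\max_{i,j}\big|(H_k-z)^{-1}_{ij}-m\delta_{ij}\big|\le\epsilon_d .$$

*Proof.* The norm bound follows from [3, Corollary 3.12] after symmetrization. That result gives $\mathbb P(\|H_k\|>C\sqrt{k/n}+s)\le Cne^{-cds^2}$. The row sums are handled by Bernstein's inequality.

For (b), we use [10, Theorem 2.2]. It applies to an $N\times N$ symmetric matrix with zero diagonal and independent centered entries of variance $1/N$, bounded by $1/q$. For $N^{-1}<\eta=\operatorname{Im}z\le1$ and $r\ge10$, put

$$\zeta=\Big(\frac r{q^2}\Big)^{1/4}+\frac r{(N\eta)^{1/6}}+\frac r{q\log(N\eta)}.$$

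If $s\zeta\le1$, the resolvent differs entrywise from $m_{\rm sc}(z)I$ by at most $s\zeta$, except with probability $N^5(C/s)^r$. Here $m_{\rm sc}$ is the Stieltjes transform of the semicircle law.

Apply this to $\sqrt{n/k}\,H_k$ with $q^2=kd/n$, $r=\log n$ and $s=d^{1/50}$. Then $\zeta=O(d^{-1/13})$. A union bound over $k$ and a fine grid of $z$, followed by the maximum principle for large $\operatorname{Im}z$, gives (b). ∎

In Lemmas 2 and 3, $m$ is admissible on $[k,l]$. The vector $f_{1:k}$ is $\mathcal F_k$-measurable and has norm at most $n^C$. For $j>k$, the entry $f_j$ is $\mathcal F_j$-measurable and $|f_j|\le\Lambda$, where $0\le\Lambda\le2$.

**Lemma 2 (Quadratic forms).** *Let $f$ be real, and let $Q^*=\max_{k\le j\le l}\operatorname{Im}Q_j$.*

(a) *We have*
$$\mathbb E\max_{k\le j\le l}\Big|Q_j-Q_k-m\sum_{i=k}^{j-1}\Big(f_{i+1}^2-\frac2n\omega_i^\top v_i\Big)\Big|\le\epsilon_d(\mathbb EQ^*+n\Lambda^2+1).$$

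(b) *If all of $f$ is $\mathcal F_k$-measurable, then*
$$\mathbb E\big|Q_l-Q_k-m\|f_{k+1:l}\|^2\big|\le\epsilon_d(\mathbb E\operatorname{Im}Q_k+n\Lambda^2+1).$$

*Proof.* Fix $j$ and write

$$a=a_j,\qquad \tilde G=(H_j-z_{j+1})^{-1},\qquad \tilde v=\tilde Gf_{1:j},\qquad \chi=f_{j+1}-a^\top\tilde v .$$

Let $\hat m$ be the last diagonal entry of $G_{j+1}$, so that $|\hat m-m|\le\epsilon_d$ w.o.p. The resolvent identity and Schur's formula give

$$\tilde v=v_j-\frac mn\tilde Gv_j,\qquad v_{j+1}=\tilde v+\chi G_{j+1}e_{j+1},\qquad G_{j+1}e_{j+1}=\hat m(e_{j+1}-\tilde Ga). \tag{6.18}$$

Thus $Q_{j+1}-Q_j=\hat m\chi^2-m\tilde v^\top v_j/n$, and $\|\tilde v-v_j\|\le\epsilon_d\|v_j\|$. Write

$$\chi^2-\frac{\tilde v^\top\tilde v}n=f_{j+1}^2-\frac2n\omega_j^\top\tilde v+\xi_j .$$

Then $\mathbb E_j\xi_j=0$. By (6.1), $\mathbb E_j|\xi_j|^2\le C(\Lambda^2\|v_j\|^2/n+\|v_j\|^4/(nd))$. The Ward identity and (6.2) give

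$$\sum_j\mathbb E_j|\xi_j|^2\le C\Lambda^2Q^*\log d+\frac{C(Q^*)^2}{d\eta_l}\le\epsilon_d(Q^*+n\Lambda^2)^2 .$$

The expected maximum of a martingale started at zero is at most a constant times the expected square root of its predictable variation. This controls $\sum_j\xi_j$.

Replacing $\hat m$ by $m$ and $\tilde v$ by $v_j$ in the other terms costs at most $\epsilon_d\mathbb E(\Lambda^2+\|v_j\|^2/n)$ per step. Summing with (6.2) proves (a).

In (b), all $\omega_j$ vanish. Then (a) implies $\mathbb EQ^*\le C(\mathbb E\operatorname{Im}Q_k+n\Lambda^2+1)$, and (b) follows. ∎

Let $D_K(v)=\big(\sum_i(|v_i|-K)_+^2\big)^{1/2}$. This is the distance from $v$ to $\{w:\|w\|_\infty\le K\}$.

**Lemma 3 (Large coordinates).** *Let $k\le j<l$, let $v^0\in\mathbb C^j$ be $\mathcal F_j$-measurable with norm at most $n^C$, and put $s_j^2=1+(\|v_j\|^2+\|v^0\|^2)/n$. Suppose that, w.o.p., $s_j\le d^{-c}K$ and $\|v^0\|_\infty\le d^{1/2-c}K$. Then*

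$$\eta_{j+1}\mathbb E\,D_K\Big(v_{j+1}+\frac mnG_j\omega_j-v^0\Big)^2\le\eta_j\mathbb E\,D_K(v_j-v^0)^2+\epsilon_d\mathbb Es_j^2 .$$

*Proof.* Use the notation of (6.18), and write $s=s_j$ and $\eta=\eta_{j+1}$. Put

$$w=\tilde v+\frac mnG_j\omega_j-v^0,\qquad \Delta=\chi G_{j+1}e_{j+1}.$$

Let $w^+$ be $w$ minus its projection onto the box of radius $K$. The function $D_K^2$ is convex and separable. Its gradient is 2-Lipschitz and equals $2w^+$ at $w$. Hence

$$D_K(w+\Delta)^2\le D_K(v_j-v^0)^2+2\operatorname{Re}\langle w^+,w+\Delta-v_j+v^0\rangle+\sum_{i\in S\cup S'}|\Delta_i|^2,$$

where $S=\{i:|w_i|>K/2\}$ and $S'=\{i:|\Delta_i|>K/2\}$.

We have $\mathbb E_j[\chi a]=(\omega_j-\tilde v)/n$. On the first $j$ coordinates, the conditional mean of $w+\Delta-v_j+v^0$ is therefore

$$\frac mn\big[(G_j-\tilde G)\omega_j+\tilde G(\tilde v-v_j)\big]-\tilde G\,\mathbb E_j[(\hat m-m)\chi a].$$

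By (6.1), its norm is at most $\epsilon_ds/(\eta\sqrt n)$. Since $\|w^+\|\le Cs\sqrt n$ and $w^+_{j+1}=0$, the linear term contributes at most $\epsilon_ds^2/\eta$.

Next, $|S|\le Cns^2/K^2\le\epsilon_dn$. Lemma 1 and the Ward identity give $\|\tilde Ge_i\|^2\le C/\eta$. By (6.1),

$$\mathbb E_j\sum_{i\in S}|\Delta_i|^2\le\frac{Cs^2}\eta\Big(\frac{|S|}n+\frac1d\Big)\le\frac{\epsilon_ds^2}\eta .$$

The entries of $G_{j+1}$ are bounded w.o.p. So $S'$ is empty outside the event $E=\{|\chi|>cK\}$, which has conditional probability at most $Cs^2/K^2$. Write

$$\tilde v=w^++v^{\rm b}-\frac mnG_j\omega_j,\qquad \|v^{\rm b}\|_\infty\le K+\|v^0\|_\infty .$$

The last term has norm at most $\epsilon_d\sqrt n$. By (6.1), $\mathbb E_j|f_{j+1}-a^\top v^{\rm b}|^4\le C(s^4+s^2\|v^{\rm b}\|_\infty^2/d)$. The Cauchy–Schwarz inequality then bounds the second moment of this variable on $E$ by $\epsilon_ds^2$. It follows that

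$$\mathbb E_j|\chi|^21_E\le\frac{\|w^+\|^2}n+\epsilon_ds^2\le\frac{D_K(v_j-v^0)^2}n+\epsilon_ds^2 .$$

Finally, $\|\Delta\|^2=|\chi|^2\operatorname{Im}\hat m/\eta$ and $\eta+\operatorname{Im}m/n=\eta_j$. Collecting the three contributions proves the lemma. ∎

The next lemma is a variant of the sampling estimates in [21].

**Lemma 4 (Random blocks).** *Let $M$ be a real symmetric $N\times N$ matrix, and let $B$ be a uniformly random subset of size $\beta N$. All maxima over $x$ range over $[-1,1]^B$.*

(a) *If $M\succeq0$ and $\mathcal W=\{M^{1/2}\phi:\|\phi\|\le1\}$, then*
$$\mathbb E\sup_{w\in\mathcal W}\big(\|w_B\|_1-\beta\|w\|_1\big)^2\le C\beta\operatorname{tr}M.$$
*In particular, $\mathbb E\max_xx^\top Mx\le C(\beta^2N\|M\|+\beta\operatorname{tr}M)$.*

(b) *$\mathbb E\max_x\max_{|S|\le\delta N}\|(Mx)_S\|^2\le C\|M\|^2(\beta^2+\sqrt\delta)N$.*

(c) *If $M$ has zero diagonal, then $\mathbb E\max_xx^\top Mx\le C\|M\|\beta^{3/2}N$.*

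*Proof.* Let $\xi$ be a sum of $\beta N$ independent vectors, each uniform on $\{\pm e_1,\dots,\pm e_N\}$. Its covariance is $\beta I$. Hoeffding's comparison with sampling with replacement [12], followed by symmetrization and contraction [17], gives for every bounded set $\mathcal W$

$$\mathbb E\sup_{w\in\mathcal W}\big(\|w_B\|_1-\beta\|w\|_1\big)^2\le16\,\mathbb E\sup_{w\in\mathcal W}(\xi^\top w)^2 .$$

In (a), the right side equals $16\beta\operatorname{tr}M$. Also $\sqrt{x^\top Mx}\le\sup_{\mathcal W}\|w_B\|_1$ and $\|w\|_1\le\sqrt{N\|M\|}$.

For (b), take $\mathcal W=\{M\phi:\|\phi\|\le1,\ |\operatorname{supp}\phi|\le\delta N\}$. Then $\|(Mx)_S\|\le\sup_{\mathcal W}\|w_B\|_1$, and $\sup_{\mathcal W}(\xi^\top w)^2\le\sqrt{\delta N}\,\|M\xi\|_4^2$. Each entry of $M\xi$ has fourth moment at most $C\|M\|^4$, which gives (b).

For (c), split $B$ into $B_1,B_2$ by fair coins. Then $x^\top Mx$ is the average of $4x_{B_1}^\top Mx_{B_2}$ over the split. Given $B_1$, the set $B_2$ is uniform in its complement, with density at most $\beta$. Take $\mathcal W=\{(Mx_{B_1})_{B_1^c}\}$. Then $\beta\|w\|_1\le\beta^{3/2}N\|M\|$. Moreover, $\sup_{\mathcal W}|\xi^\top w|=\|(M\xi)_{B_1}\|_1$ has $L^2$ norm at most $\beta^{3/2}N\|M\|$. ∎

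**Lemma 5 (Almost null vectors).** *For every $\delta>0$ there is $\eta_0>0$ with the following property. For each fixed $c>0$, w.o.p., for all $k\ge cn$ and $w\in\mathbb R^k$,*

$$\|H_kw\|\le\eta_0\sqrt{k/n}\,\|w\|\quad\Longrightarrow\quad\|w\|_1\le(\kappa_0+5\delta)\sqrt k\,\|w\| .$$

*Proof.* By rescaling and a union bound, it suffices to treat $k=n$ and small $\delta$. For a constant $s>0$, define

$$\mathcal B=\{w:\|w\|\le(1+\delta)\sqrt n,\ \|w\|_1\ge(\kappa_0+4\delta)n\},\qquad \mathcal Z=\int_{\mathcal B}e^{-\|Hw\|^2/(2s^2)}dw .$$

We show that $\mathbb E\mathcal Z$ is small, and that a counterexample would make $\mathcal Z$ large.

**Upper bound.** Let $n_0=nd^{-1/8}$. Let $\bar w$ be $w$ with its $n_0$ largest entries in absolute value removed, and put $\sigma(w)=\|\bar w\|/\sqrt n$. For large $n$ and $w\in\mathcal B$, we have $1/2\le\sigma(w)\le2$ and $\|\bar w\|_1\ge(\kappa_0+\delta)\sqrt n\|\bar w\|$.

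Let $\gamma$ be a standard Gaussian vector, and let $\varphi$ be the characteristic function of $H_{12}$. Then

$$\mathbb Ee^{-\|Hw\|^2/(2s^2)}=\mathbb Ee^{\mathrm i\gamma^\top Hw/s}\le\mathbb E\prod_{i<j}\Big|\varphi\Big(\frac{\gamma_iw_j+\gamma_jw_i}s\Big)\Big| .$$

For $|u|\le Cd^{1/4}$, we have $|\varphi(u)|\le\exp(-(1-o(1))u^2/(2n))$. Let $I=\{i:|\gamma_i|,|w_i|\le d^{1/8}\}$. Except with probability $2^n\exp(-cnd^{1/8})$, we have $|I^c|\le n_0$. In that case,

$$\sum_{i<j;\ i,j\in I}(\gamma_iw_j+\gamma_jw_i)^2\ge\|\gamma_I\|^2\big(n\sigma(w)^2-2d^{1/4}\big).$$

Summing the resulting Gaussian integrals over the $e^{o(n)}$ possible sets $I$ gives

$$\mathbb Ee^{-\|Hw\|^2/(2s^2)}\le e^{o(n)}(s/\sigma(w))^n .$$

Now integrate over $\mathcal B$. The positions and values of the removed entries contribute a factor $e^{o(n)}$. Use polar coordinates for $\bar w$. By concentration of $\|\cdot\|_1$ on the sphere, the allowed directions form a fraction at most $e^{-c_\delta n}$, where $c_\delta>0$ does not depend on $s$. Hence

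$$\mathbb E\mathcal Z\le(2\pi es^2)^{n/2}e^{-c_\delta n+o(n)}.$$

**Lower bound.** Suppose $\|w^*\|=\sqrt n$, $\|Hw^*\|\le\eta_0\sqrt n$ and $\|w^*\|_1>(\kappa_0+5\delta)n$. Then $w^*+\xi\in\mathcal B$ whenever $\|\xi\|\le\delta\sqrt n$.

For a constant $\lambda>0$, take $s=\delta\lambda/2$. The law $\mathcal N(0,s^2(H^2+\lambda^2I)^{-1})$ gives this ball mass at least $3/4$, by Markov's inequality. Pairing $\xi$ with $-\xi$ gives

$$\mathcal Z\ge\frac34e^{-\eta_0^2n/(2s^2)}(2\pi s^2)^{n/2}\det(H^2+\lambda^2I)^{-1/2}.$$

By Lemma 1, w.o.p. $n^{-1}\log\det(H^2+\lambda^2I)$ is within $o(1)$ of the semicircle integral of $\log(u^2+\lambda^2)$. This integral tends to $-1$ as $\lambda\to0$. Choose $\lambda$ small, and then $\eta_0$ small. We obtain $\mathcal Z\ge(2\pi es^2)^{n/2}e^{-c_\delta n/2}$. By Markov's inequality, this event has exponentially small probability. ∎

**Lemma 6 (Normal approximation).** *For deterministic $u\in\mathbb R^j$ and $a=a_j$,*

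$$\big|\mathbb E|a^\top u|-\kappa_0\|u\|/\sqrt n\big|\le C\|u\|_\infty/\sqrt d .$$

*If $\|u\|\ge c\sqrt n$ and $\|u\|_\infty\le d^{1/4}$, then uniformly in $u$,*

$$\mathbb E\operatorname{sgn}(a^\top u)=o(1),\qquad \big\|n\mathbb E[\operatorname{sgn}(a^\top u)a]-\kappa_0\sqrt n\,u/\|u\|\big\|=o(\sqrt n).$$

*Proof.* The first two assertions follow from the Berry–Esseen theorem in Wasserstein distance [6].

For the last, normalize so that $\|u\|^2=n$, and let $\psi(s)=\tanh(Ks)$. A Taylor expansion in the $i$-th entry of $a$, as in [14, Lemma 3.1], shows that the $i$-th entry of $n\mathbb E[\psi(a^\top u)a]$ is

$$u_i\big(\mathbb E\psi'(a^\top u)+O(K^2d^{-1/4})\big).$$

By (6.1), replacing $\psi$ by $\operatorname{sgn}$ changes this vector by at most $\sqrt n\,\|(\operatorname{sgn}-\psi)(a^\top u)\|_{L^2}$. Let $n\to\infty$ and then $K\to\infty$. The $L^2$ norm tends to zero, and $\mathbb E\psi'(a^\top u)$ tends to $\kappa_0$. ∎

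**Lemma 7 (The constant $\Gamma$).** *Equation (2.1) has a unique positive solution on $[0,1)$ that is analytic at $0$. The function*

$$g(r)=(1-r)(1+2\kappa ry)+r(1-r^2)y^2$$

*satisfies*

$$(rg)'=1+2\kappa ry,\qquad g-(1-r)g'=(1-r^2)y^2 . \tag{6.19}$$

*As $r\to1$, $rg(r)$ increases to $\Gamma$, and $1<\Gamma\le(1+\pi\kappa/2)^2$.*

*Proof.* Write (2.1) as $ry'=\Psi(r,y)$. The unique positive root of $\Psi(0,\cdot)$ is $y_0=(\sqrt{\kappa^2+4}-\kappa)/2$, and $\partial_y\Psi(0,y_0)<0$. The Briot–Bouquet theorem [11] gives a unique local analytic solution through $y_0$ whenever this derivative is not a positive integer.

The solution stays positive because $y'>0$ at $y=0$. It extends to $[0,1)$ because $|y'|\le C(1+y)$ on compact subsets of $(0,1)$.

Differentiating $g$ and using (2.1) gives $g'=1+2\kappa ry-(1-r^2)y^2$. This implies (6.19), and hence $r\le rg(r)\uparrow\Gamma$ with $\Gamma>1$. Since $g\ge r(1-r^2)y^2$, we also have

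$$(\sqrt{rg})'\le\frac1{2\sqrt r}+\frac\kappa{\sqrt{1-r^2}} .$$

Integrating over $(0,1)$ completes the proof. ∎
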